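# Complexity of Automaton Identification from Given and Requested Data

Claude

*Autonomous unpublished manuscript*

Gold showed that it is NP-complete to decide whether given data agree with some automaton of $n$ states. We show that the difficulty of finding a small automaton persists when one may also experiment on an $n$-state black box that produced the data. Alphabets are binary, $N$ is the total length of the data, and $\varepsilon>0$ and $c$ are arbitrary constants. Unless NP = ZPP, no deterministic polynomial-time rule limited to $n^{2-\varepsilon}$ experiments can guarantee an automaton that agrees with the data and has at most $n^cN^{1-\varepsilon}$ states. The exponents 2 and 1 are best possible: $N$ states are attainable without experiments, and a known algorithm attains $n$ states with $O(n^2+n\log N)$ experiments. A guarantee of $n^c$ states is impossible for such rules unless P = NP, and for their randomized counterparts unless NP = RP.

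*Contents.* 1. Introduction. 2. Summary of Complexity Results. 3. Terminology and Notation. 4. State Characterization with Quadratically Many Experiments. 5. Theorem 1: A Matrix Space with a Rank Gap. 6. Theorem 2: Identification Remains Hard with Requested Data. 7. Theorem 3: Total Collisions Are Hard to Find. 8. Theorem 4: Randomized Rules.

## 1. INTRODUCTION

*Given Data*

Gold (1978, Theorem 2 and its corollary) proved that minimum automaton identification from given data is NP-complete for binary alphabets; see also Angluin (1978). Pitt and Warmuth (1993) showed that, unless P = NP, an efficient algorithm cannot even guarantee a size polynomial in the minimum. Dumitru, Yoshinaka and Shinohara (2026) proved NP-completeness for the data of a single run.

The strongest published gap known to us is due to Chalermsook, Laekhanukit and Nanongkai (2014, Theorem 1.1). For every $\gamma>0$, it is NP-hard to distinguish binary samples of total length $N$ that agree with a deterministic acceptor of $N^\gamma$ states from those that require $N^{1-\gamma}$ states.

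*Requested Data*

All these results assume that no further observations can be made. Gold contrasts this with the situation in which experiments may be requested, and there the difficulty disappears. The algorithm of Angluin (1987), as improved by Rivest and Schapire (1993), fits the given data with at most $n$ states after $O(n^2+n\log N)$ experiments on an $n$-state black box.

This paper determines the exponent at which the problem changes from hard to easy. Gold's hardness result, and the later inapproximability bounds, survive $n^{2-\varepsilon}$ adaptively chosen experiments. We know of no earlier result of this kind. Query lower bounds for exact learning, such as those discussed by Balcázar et al. (1997), are information-theoretic. They do not apply here, since exhaustive search fits the data with no experiments at all.

*Sources of the Methods*

Angluin and Kharitonov (1995) made experiments useless for richer classes by authenticating examples cryptographically. Our proofs pursue the same aim using only finite automata.

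Section 5 combines three known devices:

- simulated multiparty computation (Ishai et al., 2007), with replicated shares (Maurer, 2006);
- multiplicative masks, as used in obfuscation (Barak et al., 2014);
- the flat extension argument of Curto and Fialkow (1996), which Guruswami, Ren and Tang (2026) applied to rank gaps over finite fields.

Section 6 uses the inner product estimate of Chor and Goldreich (1988) and the counting argument of Blumer et al. (1987). Section 7 encodes inputs by an expander, in the spirit of Maurer and Tessaro (2007), to prevent the multicollision attack of Joux (2004).

## 2. SUMMARY OF COMPLEXITY RESULTS

*Rules with a Budget of Experiments*

A rule receives data $D$ of total length $N$ and an integer $n$ in unary. It may perform experiments, adaptively, on a black box $b$. The input is *legitimate* if $b$ agrees with $D$ and is realized by an automaton with at most $n$ states.

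A *$(q,z)$-rule* must, on every legitimate input,

1. stop in time polynomial in $N+n$;
2. request at most $q$ experiments;
3. produce an automaton with at most $z$ states that agrees with $D$.

A randomized rule must meet the third requirement with probability at least $2/3$. The output need not realize $b$ or agree with the requested experiments.

*Results*

Fix a rational $0<\varepsilon<1$ and a positive integer $c$.

| Rule | Experiments $q$ | States $z$ | Conclusion |
|---|---|---|---|
| Deterministic | $O(n^2+n\log N)$ | $n$ | Exists (known; Section 4) |
| Deterministic | $n^{2-\varepsilon}$ | $n^cN^{1-\varepsilon}$ | Implies NP = ZPP (Theorem 2) |
| Deterministic | $n^{2-\varepsilon}$ | $n^c$ | Implies P = NP (Theorem 4) |
| Randomized | $n^{2-\varepsilon}$ | $n^c$ | Implies NP = RP (Theorem 4) |

Theorem 2 is the principal result. Theorems 1 and 3 are unconditional and serve as lemmas. Since the minimum automaton for $D$ has at most $n$ states, the lower bounds also exclude guarantees stated in terms of that minimum.

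*Data-Time Tradeoff*

With unlimited time, no requested data are needed. In deterministic polynomial time, unless NP = ZPP, nearly $n^2$ experiments are needed merely to improve on the prefix tree of $D$ by a factor $N^\varepsilon$. About $n^2$ experiments then bring the size all the way down to $n$.

Three limitations should be noted. Budgets between $n^{2-\varepsilon}$ and $n^2$ are not settled. The bound $N^{1-\varepsilon}$ is proved only for deterministic rules, by a randomized reduction. Finally, we extend the minimum identification form of Gold's theorem and make no claim about its variant with prescribed test states.

## 3. TERMINOLOGY AND NOTATION

*Automata, Black Boxes and Data*

An *automaton* is a deterministic Mealy machine with an initial state and with input and output alphabet $\{0,1\}$. A *black box* is a function $b:\{0,1\}^+\to\{0,1\}$. An automaton *realizes* $b$ if its last output on each input $u$ is $b(u)$. An *experiment* reveals $b(u)$ for one chosen $u$.

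*Data* are a finite set of pairs $(u,\sigma)$, with distinct nonempty strings $u$ and bits $\sigma$. Their *total length* is $\sum|u|$. Agreement means that the last output on each $u$ is $\sigma$. Logarithms are binary.

*Patching*

Take an automaton and $e$ strings of length $L$. Add one state for each proper prefix of these strings, and make the empty prefix the initial state. A new state copies the outputs of the old state reached by its prefix. It moves to the new state of the extended prefix if there is one, and otherwise to the appropriate old state.

This adds at most $eL$ states and preserves behavior. The output and target of the last transition of each chosen string can now be changed, affecting only inputs that begin with that string. We call this *patching*.

*Traces*

Fix an automaton with $S$ states and an integer $r$. For nonempty strings $\alpha,\beta$ of fixed lengths, the *trace* of $(\alpha,\beta)$ lists the states reached after each of the $2r$ pieces of $(\alpha\beta)^r$. There are at most $S^{2r}$ traces.

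A trace imposes separate conditions on $\alpha$ and $\beta$. Hence the pairs with a given trace form a product set, or *rectangle*. So do the pairs with a given trace and last output 1.

*Matrices*

Write $\langle M,C\rangle=\sum M_{\alpha\beta}C_{\alpha\beta}$. Orthogonal complements refer to this pairing. The matrix $E_{11}$ has a 1 in position $(1,1)$ and zeros elsewhere.

## 4. STATE CHARACTERIZATION WITH QUADRATICALLY MANY EXPERIMENTS

For completeness we give the algorithm of Rivest and Schapire in this setting.

Keep a set $T$ of strings, initially containing only the empty string, and a set $E$ of suffixes, initially $\{0,1\}$. The *row* of a string $x$ is $(b(xe))_{e\in E}$. Request the rows of $T$ and of its one-letter extensions. While some extension has a row different from all rows of $T$, add it to $T$.

Form the automaton on $T$ that, in state $x$ with input $a$, outputs $b(xa)$ and moves to the state having the row of $xa$. Stop if it agrees with $D$.

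Otherwise it errs on some data string $u_1\cdots u_m$. Let $x_i$ be its state after $i$ letters, and put $\beta_i=b(x_iu_{i+1}\cdots u_m)$. Then $\beta_0\ne\beta_{m-1}$, so binary search finds $i$ with $\beta_i\ne\beta_{i+1}$. Add $u_{i+2}\cdots u_m$ to $E$ and repeat. The row of $x_iu_{i+1}$ now differs from all rows of $T$, so $T$ grows.

The members of $T$ reach distinct states of the black box. Thus $|T|\le n$ and $|E|\le n+1$, and at most $(2n+1)(n+1)+n\lceil\log N\rceil$ experiments are used.

## 5. THEOREM 1. A MATRIX SPACE WITH A RANK GAP

A reduction must answer experiments without knowing a satisfying assignment. We therefore encode an assignment by a random vector whose valid quadratic relations can all be computed from the formula alone.

**THEOREM 1.** *Fix $h\ge1$. From a 3CNF formula $F$ and a prime $p$, one can compute in polynomial time a space $\mathcal A$ of $\Delta\times\Delta$ matrices over $\mathbb F_p$, with $\Delta$ independent of $p$, such that:*

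1. *If $F$ is satisfiable, there is a random vector $w\in\mathbb F_p^\Delta$ that always satisfies $w_1=1$ and $ww^T\in\mathcal A$, and*
$$\Pr[w^TCw=0]\le 36h/p\qquad\text{for every }C\notin\mathcal A^\perp.$$
2. *If $F$ is unsatisfiable, every $M\in\mathcal A$ with $M_{11}\ne0$ has rank greater than $h$.*

*Five Views of a Solution*

Express $F$ as a system $Q(a)=0$, where $Q$ is a vector of polynomials of degree at most 2. Use $a_i^2=a_i$ for each Boolean variable. For each clause, introduce a variable equal to the product of two negated literals, and require its product with the third negated literal to vanish. The system has a solution over $\mathbb F_p$ if $F$ is satisfiable, and none over any extension field otherwise.

For each two-element subset $I$ of $\{1,\dots,5\}$, introduce a vector $a_I$, called a *share*. Party $i$ *sees* $a_I$ if $i\notin I$. Any two shares are seen by a common party. By distributing monomials we can therefore write
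$$Q\Big(\sum_I a_I\Big)=Q^{(1)}+\dots+Q^{(5)},$$
where $Q^{(i)}$ involves only shares seen by $i$. Introduce vectors $f_{ij}=-f_{ji}$, called *flows*, and the *local equations*
$$Q^{(i)}=\sum_{j\ne i}f_{ij}\qquad(i=1,\dots,5).\tag{1}$$
Their sum is $Q(\sum_I a_I)=0$. The *view* $z_i$ lists the constant 1, the shares seen by $i$, and the flows at $i$.

Given a solution $a$, choose the shares uniformly subject to their sum being $a$. Then choose the flows uniformly subject to (1). This is possible because any demands with sum zero can be met by a flow on a connected graph.

Consider two parties $i,j$. The nine shares they see are independent and uniform, since they miss $a_{\{i,j\}}$. Any values of their seven flows that satisfy their two local equations extend to a solution of (1), since the other three parties are connected and their remaining demands sum to zero. Given the shares, these seven flows are therefore uniform subject to the two equations.

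Solve those equations for $f_{il}$ and $f_{jl}$, where $l$ is a third party. This gives
$$(z_i,z_j)=\Phi_{ij}(\xi),\tag{2}$$
where $\xi$ is uniform over a vector space and $\Phi_{ij}$ is a polynomial map of degree at most 2. The map $\Phi_{ij}$ can be written down whether or not $F$ is satisfiable.

*The Quadratic Relations*

Choose independent uniform $\theta_1,\dots,\theta_5\in\mathbb F_p^*$ and put
$$v=\big(1;\ \theta_i,\ \theta_i^{-1},\ \theta_i^2z_i\ \ (i=1,\dots,5)\big)\in\mathbb F_p^d.$$
For a $d\times d$ matrix $C$, collect powers of the $\theta_i$ formally:
$$v^TCv=\sum_{e\in\mathbb Z^5}\theta^eP_e(z_1,\dots,z_5).$$
Each exponent vector that occurs has at most two nonzero entries. A product involving the coordinates $\theta_i^2z_i$ has $e_i\ge1$. So for each $e$ we can fix a pair $i,j$ containing its support, and $P_e$ involves only $z_i,z_j$.

Let $\mathcal J$ be the space of matrices $C$ for which all the polynomials $P_e\circ\Phi_{ij}$ are zero. It is computable by linear algebra and has three properties.

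**(a)** *If $F$ is satisfiable and $C\in\mathcal J$, then $v^TCv=0$ always.* This follows from (2).

**(b)** *If $F$ is satisfiable and $C\notin\mathcal J$, then $\Pr[v^TCv=0]\le36/p$.*

Some $P_e\circ\Phi_{ij}$ is a nonzero polynomial of degree at most 4. By the Schwartz–Zippel bound it vanishes with probability at most $4/p$. When it does not vanish, $(\theta_1\cdots\theta_5)^2v^TCv$ is a nonzero polynomial in the $\theta_i$ of degree at most 14. The total probability is at most $4/p+14/(p-1)\le36/p$.

**(c)** *If a vector $v$ over an extension field has $v_1=1$ and $v^TCv=0$ for all $C\in\mathcal J$, then $F$ is satisfiable.*

Denote its coordinates by $1,\theta_i,\theta_i',Z_i$, and let $\mu_i$ be the first coordinate of $Z_i$. The space $\mathcal J$ contains quadratic forms expressing:

- $\theta_i\theta_i'=v_1^2$ and $\theta_i^2=v_1\mu_i$;
- the local equation of party $i$ in the coordinates $Z_i$, homogenized with $\mu_i$;
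- $\mu_jZ_{i,\alpha}=\mu_iZ_{j,\alpha}$ for each quantity $\alpha$ common to two views.

Thus $\mu_i\ne0$, and the vectors $Z_i/\mu_i$ are consistent views satisfying (1). They yield a solution of $Q=0$.

*Proof of Theorem 1*

Put $\mathcal B=\mathcal J^\perp$, $\mathcal A=\mathcal B^{\otimes h}$ and $\Delta=d^h$. All matrices in $\mathcal B$ are symmetric, because $\mathcal J$ contains every matrix $C-C^T$.

Suppose $F$ is satisfiable. Let $w$ be the tensor product of $h$ independent copies of $v$. Then $w_1=1$, and $ww^T\in\mathcal A$ by (a). A matrix $C\notin\mathcal A^\perp$ defines a nonzero multilinear form on $\mathcal B^h$. Substitute the $h$ copies of $vv^T$ one at a time. At each step, some choice of the later arguments gives a nonzero functional of the current argument. By (b), the substitution makes the form zero with probability at most $36/p$. This proves part 1.

For part 2, suppose $M\in\mathcal A$ has $M_{11}\ne0$ and rank at most $h$. Regard $M$ as a symmetric bilinear form, and put
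$$V_j=(\mathbb F_p^d)^{\otimes j}\otimes e_1^{\otimes(h-j)}\qquad(0\le j\le h).$$
The ranks of $M$ on these $h+1$ nested spaces lie between 1 and $h$. Hence the ranks on some $V_j$ and $V_{j+1}$ are equal.

Let $H$ be $V_{j+1}$ modulo the radical of the form on it. Then $H\ne0$, the form is nondegenerate on $H$, and $V_j$ maps onto $H$ by the equality of ranks.

For $f\in V_j$, let $f_\alpha$ result from replacing its $(j+1)$st factor $e_1$ by $e_\alpha$. Since $M\in\mathcal B^{\otimes h}$,
$$\big(M(f_\alpha,g_\beta)\big)_{\alpha,\beta}\in\mathcal B\qquad(f,g\in V_j).\tag{3}$$
In particular $M(f_\alpha,g)=M(f,g_\alpha)$. If $[f]=0$ in $H$, then $[f_\alpha]$ is orthogonal to the image of $V_j$, so it is zero. Thus $T_\alpha[f]=[f_\alpha]$ defines a self-adjoint operator on $H$, and $T_1$ is the identity.

The entries in (3) equal $M(T_\beta T_\alpha[f],[g])$. By nondegeneracy, the operators commute and satisfy
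$$\sum_{\alpha,\beta}C_{\alpha\beta}T_\beta T_\alpha=0\qquad(C\in\mathcal J).$$
They have a common eigenvector over the algebraic closure. Its list of eigenvalues satisfies the hypothesis of (c), so $F$ is satisfiable. ∎

## 6. THEOREM 2. IDENTIFICATION REMAINS HARD WITH REQUESTED DATA

**THEOREM 2.** *If a deterministic $(n^{2-\varepsilon},\,n^cN^{1-\varepsilon})$-rule exists for some $\varepsilon>0$ and some $c$, then NP = ZPP.*

Experiments will be answered by an ideal black box computed from a formula. If the formula is satisfiable, a random automaton with roughly $t$ states errs on only a fraction $1/t$ of them. The errors among roughly $t^2$ experiments can then be patched with roughly $t$ more states.

*Parameters*

We may assume that $\varepsilon<1$ is rational and $c$ is a positive integer. Fix
$$g=\lceil8/\varepsilon\rceil,\qquad r=2g,\qquad s=\lceil(c(g+4)+2)/\varepsilon\rceil,\qquad h=4rs+2.$$
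Given $F$, apply Theorem 1 with the least prime $p$ that exceeds both $\Delta^3$ and a sufficiently large constant. Put $n=p^{g+4}$ and $S=p^s$. These numbers are polynomial in $|F|$, and
$$n^{2-\varepsilon}\le p^{2g}.\tag{4}$$
If $E_{11}\in\mathcal A^\perp$, then $F$ is unsatisfiable by part 1 of Theorem 1, and we reject it. Assume otherwise.

*The Ideal Black Box and the Data*

A *block* is a tuple $(x,A,y,B)$, where $x,y\in\mathbb F_p^\Delta$ and $A,B$ are $\Delta\times\Delta$ matrices. Its *residual* is $A+B+xy^T$.

Write a block in this order, using $\lceil\log p\rceil$ bits per entry. Every bit string of the right length denotes a block, by reduction modulo $p$. A string of $r$ blocks has length
$$L=2r(\Delta+\Delta^2)\lceil\log p\rceil\le p.$$
Define $b^*(u)=1$ exactly when $u$ is an $r$-fold repetition of a string denoting a block with residual in $\mathcal A^\perp$. This function is computable in polynomial time.

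Form $D$ from $pS$ independent examples, discarding duplicates. For each example choose a uniform bit $\sigma$, then a uniform block with residual in
$$\mathcal A^\perp+(1-\sigma)E_{11}.$$
To sample the block, choose $x,A,y$ and the residual, and solve for $B$. The datum is the block written $r$ times, with output $\sigma$.

The black box $b^*$ agrees with $D$. Also $N\le p^2S$, so the choice of $s$ gives
$$n^cN^{1-\varepsilon}\le S.\tag{5}$$

*Proof of Theorem 2*

Run the rule on $(D,n)$, answering experiments by $b^*$. Cut it off if it tries to exceed its time or experiment bound. Accept $F$ if it produces an automaton with at most $S$ states that agrees with $D$.

*Case 1: $F$ is satisfiable.* Fix any outcome for $D$. Since the rule is deterministic, this fixes the experiments in the simulated run. We construct a legitimate black box that gives the same answers.

Let $t$ be the power of 2 with $p^g/2<t\le p^g$. Choose a linear map $G:\mathbb F_2^L\to\mathbb F_2^{\log t}$ uniformly among those that vanish on $r$-fold repetitions. Choose independent copies $w^{(1)},\dots,w^{(r)}$ of the vector in Theorem 1.

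Consider an automaton that outputs 0 except possibly at position $L$. There it outputs 1 if its input $u$ satisfies
$$Gu=0\qquad\text{and}\qquad (w^{(j)})^TR_jw^{(j)}=0\quad(j=1,\dots,r),$$
where $R_j$ is the residual of the $j$th block.

It needs a position counter, a register for $Gu$, and two registers over $\mathbb F_p$, which are reused for each block. One field register computes $w\cdot x$. The other accumulates $w^TAw+(w\cdot x)(w\cdot y)+w^TBw$. A sink handles failed tests and positions beyond $L$. Thus $Lp^2t+1\le p^{g+3}+1$ states suffice.

This automaton always outputs 1 where $b^*$ does. It outputs 0 on every negative datum, since there $w^TR_jw=w_1^2=1$. Hence it always agrees with $D$.

Now let $|u|=L$ and $b^*(u)=0$. If $u$ is not a repetition, then $Gu=0$ with probability $1/t$. If it is a repetition, its residual lies outside $\mathcal A^\perp$, so all $r$ tests succeed with probability at most
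$$(36h/p)^r\le p^{-g}\le1/t.$$
By (4), some choice of the automaton answers at most $2p^g$ of the requested experiments differently from $b^*$. Patch those strings to give output 0. The result agrees with $D$ and with every simulated answer, and it has at most
$$p^{g+3}+1+2p^{g+1}\le n$$
states.

The simulation is therefore a run on a legitimate input. It is not cut off, and by (5) we accept.

*Case 2: $F$ is unsatisfiable.* Let $\omega=e^{2\pi i/p}$. Conditional on $\sigma$, the density of a sampled block relative to the uniform distribution is
$$\sum_{M\in\mathcal A}\omega^{\langle M,A+B+xy^T\rangle-(1-\sigma)M_{11}}.$$
Take a rectangle $X\times Y$, with $X$ a set of pairs $(x,A)$ and $Y$ a set of pairs $(y,B)$. Put
$$f_M(x)=\mathbb E_A\,1_X(x,A)\omega^{\langle M,A\rangle},\qquad g_M(y)=\mathbb E_B\,1_Y(y,B)\omega^{\langle M,B\rangle}.$$
The probabilities of the rectangle under the two values of $\sigma$ differ by at most
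$$2\sum_{M\in\mathcal A,\ M_{11}\ne0}\Big|\mathbb E_{x,y}\,f_M(x)g_M(y)\omega^{x^TMy}\Big|.\tag{6}$$

The inner average over $y$ is a Fourier coefficient of $g_M$, at a frequency uniform over a space of size $p^{\operatorname{rank}M}$. Parseval's identity and Cauchy–Schwarz therefore bound each summand by
$$p^{-\operatorname{rank}(M)/2}\|f_M\|_2\|g_M\|_2,$$
with norms taken under the uniform probability measure. Parseval's identity also gives $\sum_M\|f_M\|_2^2\le1$, and likewise for $g_M$. By part 2 of Theorem 1, (6) is at most $2p^{-h/2}$.

For a fixed $S$-state automaton, the blocks whose repetition gives output 1 form a disjoint union of at most $S^{2r}$ rectangles, one for each trace. The automaton is therefore correct on a random example with probability at most
$$\tfrac12+S^{2r}p^{-h/2}=\tfrac12+\tfrac1p\le\tfrac34.$$
Automata with at most $S$ states realize at most $(2S)^{2S}$ black boxes. The probability that any of them agrees with $D$ is at most
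$$(2S)^{2S}(3/4)^{pS}\le1/4.$$

Field elements can be sampled with fair coins by rejection. Impose a polynomial cutoff that is reached with probability at most $1/4$, and accept if it is reached. Then satisfiable formulas are always accepted, and unsatisfiable ones with probability at most $1/2$.

Thus NP ⊆ coRP. By self-reducibility of satisfiability this also gives NP = RP, and hence NP = ZPP. ∎

## 7. THEOREM 3. TOTAL COLLISIONS ARE HARD TO FIND

The black box in Section 6 was chosen after the experiments were known. Against a randomized rule it must be chosen in advance. For this we need hash functions, computable with about $t$ states, that withstand nearly $t^2$ tests.

*Hash Functions and Codewords*

Fix $0<\eta<1/4$, and put
$$k=\lceil2/\eta\rceil,\qquad r=\lceil(2k+4)/\eta\rceil+1.$$
Fix also an integer $C\ge k$. Note that $r$ does not depend on $C$. Let $t$ tend to infinity through powers of 2. A *symbol* is a string of $\log t$ bits, and symbols are added bitwise.

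We use the following result of Guruswami, Umans and Vadhan (2009, Theorem 1.3). For fixed $\alpha>0$ and all $K\le V$, there is a map $\Gamma:[V]\times[d]\to[W]$, computable in time polynomial in $\log V$, such that
$$d\le(\log V)^{O(1)},\qquad W\le d^2K^{1+\alpha},$$
and every set $Y$ of at most $K$ points has $|\Gamma(Y\times[d])|\ge d|Y|/2$.

Take $V=t^C$, $K=4t^{k-1}$ and $\alpha=1/(2k)$. For large $t$ we have $W\le t^k$, so each value of $\Gamma$ fits in $k$ symbols. The *codeword* of a string $y$ of $C$ symbols is
$$\hat y=\Gamma(y,1)\cdots\Gamma(y,d)\,y.$$
It has $\ell=kd+C=(\log t)^{O(1)}$ symbols.

A *random hash* $H$ is given by independent uniform permutations $\pi_1,\dots,\pi_\ell$ of the symbols. On any sequence $u$ of $\ell$ symbols it computes
$$x_0=0,\qquad x_i=\pi_i(x_{i-1}+u_i),\qquad H(u)=x_\ell.$$
We call $x_{i-1}+u_i$ the *address* at level $i$.

For $u\ne v$, let $i^*$ be the last level at which their symbols differ. Then $H(u)=H(v)$ exactly when their addresses at level $i^*$ agree. This is impossible if $i^*=1$ or if their addresses at level $i^*-1$ agree. Otherwise it prescribes the sum of two distinct entries of $\pi_{i^*-1}$. In particular,
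$$\Pr[H(u)=H(v)]\le2/t.\tag{7}$$

Take independent random hashes $H_1,\dots,H_r$. A *test* asks whether $H_j(u)=H_j(v)$, for any chosen $j,u,v$. A *total collision* is a pair $y\ne y'$ with $H_j(\hat y)=H_j(\hat y')$ for every $j$.

**THEOREM 3.** *Let $q=\lfloor t^{2-3\eta}\rfloor$. Suppose a strategy of unlimited computing power makes at most $q$ adaptive tests and then names at most $q$ pairs. The probability that it names a total collision is $o(1)$, uniformly over strategies.*

We may assume that the strategy is deterministic. Put
$$s=\lceil t^{1-2\eta}\rceil,\qquad \rho=t^{-\eta}.$$
A *record* is a set of specified entries of the permutations.

*Few Pairs Are Likely to Collide*

**Lemma 1.** *Let $\mathcal E$ be an event concerning one random hash, with $\Pr[\mathcal E]\ge2^{-s}$. For large $t$, at most $t^{2k+1}$ pairs $y\ne y'$ satisfy*
$$\Pr[H(\hat y)=H(\hat y')\mid\mathcal E]>\rho.$$

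*Proof.* First fix a record with at most $2s\le t^{1-\eta}$ entries per level. Call $y$ *confined* if the first $kd$ steps on $\hat y$ use only recorded entries.

For confined $y$, the value $\Gamma(y,j)$ is determined by the register value before its $k$ symbols and by their $k$ addresses. So it has at most $t^{(1-\eta)(k+1)}\le t^{k-1}$ possibilities. The confined strings thus have at most $dt^{k-1}<dK/2$ neighbors under $\Gamma$. Hence there are fewer than $K\le t^k$ of them.

Suppose the set $Z$ of pairs in the lemma has more than $t^{2k+1}$ members. Let $\varphi(H)$ be the fraction of $Z$ that collides under $H$. Draw $s$ pairs independently and uniformly from $Z$. By Jensen's inequality,
$$\Pr[\text{all collide}]=\mathbb E\varphi^s\ge2^{-s}\big(\mathbb E[\varphi\mid\mathcal E]\big)^s>(\rho/2)^s.\tag{8}$$

Now process the pairs in turn, recording entries as they are used. Condition on everything before a given draw. Both members of the new pair are confined with probability at most $t^{2k}/|Z|\le1/t$.

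Otherwise one member, say $y$, reaches an unrecorded address by level $kd$. The value at an unrecorded address is uniform among at least $t/2$ symbols, so the next address lies in the old record with probability at most $4s/t$. Except with probability $4s\ell/t$, all later addresses of $y$ are therefore outside the old record.

The two codewords last differ at a level $i^*>kd$. If the address of $y$ at level $i^*-1$ is outside the old record, a collision has probability at most $2/t$, as in (7).

Each pair therefore collides with conditional probability at most $(3+4s\ell)/t\le\rho/2$. This contradicts (8). ∎

*The Answers Carry Little Information*

Call a sequence of answers *typical* if it occurs with probability at least $2^{-s}$.

**Lemma 2.** *The full sequence of answers is typical with probability $1-o(1)$.*

*Proof.* The proof has three steps.

*Step 1: Regularity.* Put $m_0=3\ell\log t$. Call the hashes *regular* if, for each hash, each level $i$, and each two distinct symbol sequences for the levels after $i$, fewer than $3m_0$ starting values $x_i$ give the same final value under both sequences.

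Fix two such sequences, last differing at level $i^*$. If $i^*=i+1$, no start works. Otherwise condition on the permutations below level $i^*-1$. Each of the two addresses at that level is a bijective function of the start. A start works only if these addresses are distinct and their entries have a prescribed sum.

A start shares an address with at most two other starts. Thus $3m_0$ working starts would include $m_0$ with disjoint address pairs. This has probability at most
$$\binom t{m_0}(2/t)^{m_0}\le 2^{m_0}/m_0!\le t^{-3\ell}.$$
There are at most $r\ell t^{2\ell}$ choices of hash, level and sequences. So the hashes are regular with probability $1-o(1)$.

*Step 2: Uncertified tests.* A record *certifies* a test if all its completions answer yes. Suppose a record has at most $t/4$ entries per permutation, extends to regular hashes, and does not certify a given test. We claim that a uniform completion answers yes with probability at most
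$$\delta=\ell(2+6m_0)/t=t^{-1+o(1)}.$$

The two sequences in the test are distinct; let them last differ at level $i^*$. A positive answer requires an unrecorded entry below level $i^*$, since otherwise the record would certify the test. Let $i$ be the last such level. We bound the probability for each $i$.

If the two addresses at level $i$ differ, select an unrecorded one. Condition on all other permutations and on the entry at the other address. The later steps are bijections, so at most one value of the selected entry gives equality. This contributes at most $2/t$.

If the two addresses agree, their common value must be a start from which recorded entries alone force equality. The record determines the set of such starts, and by regularity there are fewer than $3m_0$. This contributes at most $6m_0/t$. Summing over $i$ proves the claim.

*Step 3: Counting surprises.* Follow the strategy, starting with an empty record. A *surprise* is an uncertified test whose answer is yes. After each surprise, record the at most $2\ell$ entries it used. Put
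$$m=\lceil6q\delta\rceil=t^{1-3\eta+o(1)}.$$

Fix a set $I$ of $m$ test positions, and consider a fictitious run. Outside $I$, it answers yes exactly to certified tests. At positions in $I$, it answers yes and records the entries used. It inspects no other entries, so at every stage the hashes are a uniform completion of its record.

If the hashes are regular and the first $m$ real surprises occur at $I$, the two runs agree through the last of them. Each test in $I$ then meets the hypotheses of Step 2 and has true answer yes. This has probability at most $\delta^m$. Consequently
$$\Pr[\text{regular, with at least }m\text{ surprises}]\le\binom qm\delta^m\le2^{-m}.$$

The positions of the surprises and their recorded values determine all answers. So at most $((q+1)t^{2\ell})^m=2^{o(s)}$ answer sequences arise with fewer than $m$ surprises. The atypical ones among them have total probability $o(1)$. ∎

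*Proof of Theorem 3*

Each test concerns one hash. A partial answer sequence therefore specifies an event $\mathcal E_1\cap\dots\cap\mathcal E_r$, with $\mathcal E_j$ depending only on $H_j$. Conditional on it, the hashes remain independent. If the sequence is typical, Lemma 1 applies to each $\mathcal E_j$.

Call a pair *suspect* if its conditional collision probability exceeds $\rho$ for some hash. By (7), no pair is suspect initially. A test changes only one $\mathcal E_j$. So when a pair first becomes suspect, it is a total collision with conditional probability at most $\rho^{r-1}$.

At a typical partial sequence, at most $t^{2k+1}$ pairs become suspect. The probability that some total collision first becomes suspect at a typical sequence is therefore at most
$$qt^{2k+1}\rho^{r-1}\le1/t.$$
The named pairs that never become suspect contribute at most $q\rho^r\le1/t$. Every prefix of a typical sequence is typical, so Lemma 2 covers the remaining case. ∎

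## 8. THEOREM 4. RANDOMIZED RULES

**THEOREM 4.** *If a randomized $(n^{2-\varepsilon},n^c)$-rule exists for some $\varepsilon>0$ and some $c$, then NP = RP. If a deterministic one exists, then P = NP.*

Let data $D_0$ and a unary bound $n_0$ be given, and suppose an unknown automaton $A_0$ with at most $n_0$ states agrees with $D_0$. We place $A_0$ behind a lock that the experiments are unlikely to open. The rule will then fit $D_0$ without ever observing $A_0$.

Again assume that $\varepsilon<1$ is rational and $c$ is a positive integer. Apply Section 7 with $\eta=\varepsilon/4$ and $C=\max(k,4cr+1)$. Let $t$ be the least power of 2 that is at least $n_0$ and at least a sufficiently large constant.

*Keys and Data*

For strings $x,y$ of $C$ symbols, put
$$P(x,y)=(\hat x\,\hat y^{\rm rev})^r,$$
where reversal applies to the order of the symbols.

Construct a Boolean circuit of size $(\log t)^{O(1)}$, with gates of fan-in at most two, that recognizes the strings $P(y',y)$ with $y'\ne y$. A *segment* consists of an input to this circuit followed by proposed values for all gates. It is *valid* if these values are correct and the output is 1. Validity is a conjunction of $G=(\log t)^{O(1)}$ constraints, each on at most three bits.

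A *key* is any bit string consisting of a *head*, of the same length as $P(x,y)$, and $R=\lceil3G\ln t\rceil$ segments. Its length is $\Lambda=(\log t)^{O(1)}$. Put $n=35\Lambda t$, so that $n\le t^2$.

For $y'\ne y$, let $W(y',y)$ consist of $R$ copies of the valid segment for $P(y',y)$. For every such pair, include in $D$:
$$P(y,y)\,W(y',y)\,u\ \to\ 1\qquad\text{for each }(u,1)\in D_0,$$
$$P(y',y)\,W(y',y)\,u\ \to\ 0\qquad\text{for each }(u,0)\in D_0.$$
These data can be constructed in deterministic polynomial time.

*Recovering an Automaton for $D_0$*

Suppose an automaton with $S\le n^c$ states agrees with $D$. Since $S^{2r}\le t^{4cr}<t^C$, there are $y\ne y'$ for which $P(y,y)$ and $P(y',y')$ have the same trace. By the rectangle property, $P(y',y)$ has that trace too.

The two keys displayed above therefore lead to the same state. Started in that state, the automaton agrees with all of $D_0$. Such a state can be found by trying each in turn.

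*The Lock*

Choose the hashes $H_1,\dots,H_r$. Independently, choose one uniform validity constraint for each segment position. These choices are the *secrets*.

One register with $t$ values can test $H_j(u)=H_j(v)$ on input $uv^{\rm rev}$. It runs the hash forward on $u$, runs the inverse steps on $v^{\rm rev}$, and checks for zero.

The lock automaton outputs 0 throughout the key. In the head it performs $r$ tests, using $H_j$ on the $j$th pair of sequences. Its *guess* is 1 exactly when all of them succeed. In each segment it performs the same $r$ tests on that segment's circuit input, and checks the chosen constraint.

The key *opens* the lock if all checks in all segments succeed. The automaton then enters the initial state of $A_0$. Otherwise it enters a sink that outputs the guess forever.

The position, the register, two flags and three stored bits require at most $32\Lambda t$ states. Including the sinks and $A_0$, there are at most $n-t$ states.

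The lock automaton agrees with $D$ for every choice of secrets. If $(y',y)$ is a total collision, both its keys open the lock, and $A_0$ supplies the correct output. Otherwise neither key opens it, and the guess is correct for both.

*Proof of Theorem 4*

*Case 1: The rule is randomized.* Draw the secrets and run the rule on $(D,n)$, enforcing its time and experiment bounds. Answer experiments as though the lock never opened. This requires no knowledge of $A_0$.

Each answer is determined by at most $r$ hash tests on the head. The run is therefore independent of the chosen constraints. A requested key whose segments are all invalid opens the lock with probability at most
$$(1-1/G)^R\le t^{-3}.$$
There are at most $t^2$ requests, so these keys contribute $o(1)$ in total.

A key with a valid segment can open the lock only if the pair in its first valid segment is a total collision. Fix the rule's coins, and view the run as a strategy that names these pairs. Since $rn^{2-\varepsilon}\le t^{2-3\eta}$ for large $t$, Theorem 3 bounds this probability by $o(1)$.

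Until an opening key is requested, the simulation coincides with a run on the true lock automaton, which is a legitimate black box. So with probability at least $2/3-o(1)\ge1/2$, it produces an automaton for $D$ with at most $n^c$ states.

*Case 2: The rule is deterministic.* Answer experiments by the following ideal black box, again enforcing the bounds. It outputs 0 during the key. Afterwards it outputs 1 exactly when, in each of the $r$ pieces $uv^{\rm rev}$ of the head, $u=v$. This black box agrees with $D$ and involves no secrets.

The requested keys are now fixed. By (7), each receives a guess different from the ideal output with probability at most $2/t$. Each opens the lock with probability at most $2/t$, by (7) if it has a valid segment and by the constraint checks otherwise.

For some choice of secrets, at most $4n^{2-\varepsilon}/t$ requested keys do either. Patch these keys to enter the sink with the ideal output. This adds at most $4\Lambda n^{2-\varepsilon}/t\le t$ states and preserves agreement with $D$. The deterministic simulation is therefore a run on a legitimate input, and it succeeds.

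*Conclusion.* In both cases we obtain, in polynomial time, an automaton for $D_0$ with at most $t^{2c}=O(n_0^{2c})$ states. Its size and agreement can be verified.

Apply this to the theorem of Chalermsook, Laekhanukit and Nanongkai quoted in Section 1. Take $\gamma=1/(2c+2)$ and $n_0=\lceil N_0^\gamma\rceil+1$, where $N_0$ is the sample length, and omit the empty string if it is present.

An acceptor, possibly partial, gives a Mealy machine with at most one more state. A Mealy machine with $S$ states gives an acceptor with at most $2S+1$ states and either answer on the empty string. Since $2c\gamma<1-\gamma$, a verified output is impossible on a sufficiently large negative instance. On a positive instance one is found with probability at least $1/2$ in Case 1, and always in Case 2. This gives NP = RP and P = NP, respectively. ∎
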